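\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\MM}{\mathbb M}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\bP}{\mathbf P}
\newcommand{\net}{\mathfrak m}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Jac}{\operatorname{Jac}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ud}{\,\mathrm d}

\title{\bf Diffusion Model for Manifolds of Small Reach:\\ Bending, Folding, and Sharp Statistical Complexity}
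\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models learn a $\beta$-H\"older density on a fixed $d$-dimensional manifold at the Wasserstein rate $n^{-(\beta+1)/(d+2\beta)}$. Existing guarantees carry further factors and sample size requirements that depend on the geometry, and it has remained open which of them are necessary. For $d\ge3$, we determine the minimax risk jointly in the sample size, the reach, the ambient dimension and the radius of the data. The bounds match up to constants that depend on none of these four quantities, with no logarithmic loss. The risk is attained by a diffusion model whose structured ReLU network is trained by denoising score matching. Curvature does not multiply the classical rate. It contributes two additive terms, one for local bending and one for global folding, and only the second involves the ambient dimension.
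\end{abstract}

\section{Introduction}

A diffusion model \cite{ho} is trained to remove Gaussian noise from data, and it generates samples by applying the learned denoiser to pure noise. Its success in high dimension is commonly explained by assuming that the data lie on a manifold $\cM\subset\RR^D$ of small dimension $d$. Dimension alone does not determine how hard a manifold is to learn. A thin sheet can bend sharply, or be folded until it nearly fills the ambient space. Both effects are limited by the reach $\tau$ of $\cM$.

Zhang, Huang, Zhao, Wang and Chen \cite{zhang} studied how the reach enters the statistical theory of diffusion models. For a $\beta$-H\"older density and a sample of size $n>\tau^{-(d+2\beta)}$, their main theorem bounds the error of the generated law $\hat P$ by
\begin{equation}\label{eq:old}
\EE W_1(\hat P,P)=\tilde{\mathcal O}\Big(D^{\gamma+d/2+1}\,n^{-\frac{\beta+1}{d+2\beta}}\Big),\qquad
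\gamma=\Big\lceil\frac{\beta}{1+(d+2\beta)\log\tau/\log n}\Big\rceil .
\end{equation}
The exponent $\gamma$ diverges as $n$ approaches the threshold, and the hidden constant depends on the exponential maps of $\cM$. The accompanying lower bound concerns a flat cube. We therefore ask two questions.

\smallskip
\noindent{\bf Q1}: {\it What is the true statistical cost of a small reach, and how does it interact with the ambient dimension?}

\smallskip
\noindent{\bf Q2}: {\it Can a diffusion model pay only this cost, at every sample size?}

\subsection{Contribution}

We answer both questions in three steps. (1) We split the denoising loss into a part that locates the support and a part that is a log-likelihood (Lemma~\ref{lem:split}). We also show that locating the support determines its volume element and intrinsic coordinates accurately (Lemma~\ref{lem:rigid}). (2) We build ReLU networks that inherit this structure (Theorem~\ref{thm:approx}). (3) We bound the error of the trained model and prove matching lower bounds (Theorems~\ref{thm:instance}--\ref{thm:conn}).

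\begin{theorem}[Informal]
Let $d\ge3$. Consider $\beta$-H\"older densities, bounded above and below, on manifolds of reach at least $\tau$ inside a ball of radius $R$ in $\RR^D$. Suppose that $k>\beta$ derivatives of the manifold are controlled at scale $\tau$.
\begin{enumerate}
\item For $n\le\tau^{-d}$, the minimax $W_1$ risk has order $Rn^{-1/D}$. For $n>\tau^{-d}$, it has order
\[
\underbrace{n^{-\frac{\beta+1}{d+2\beta}}}_{\rm density}
\;+\;\underbrace{\tau^{1-k}\,n^{-k/d}}_{\rm bending}
\;+\;\underbrace{R\,\tau^{-\frac d2+\frac dD}\,n^{-1/2}}_{\rm folding}.
\]
\item A ReLU diffusion model attains this order, with a constant independent of $n,\tau,D,R$.
\item For connected manifolds, fixed $D,R$, and the range $n\ge\tau^{-(d+2\beta)}$ of \eqref{eq:old}, the same holds with the folding term $\tau^{-\frac{(d-1)(D-2)}{2(D-1)}}n^{-1/2}$.
\end{enumerate}
\end{theorem}

This removes from \eqref{eq:old} the factor $D^{\gamma+d/2+1}$, the logarithms, the restriction on $n$, and all hidden dependence on $\tau$. Our estimator differs from that of \cite{zhang}. Its weights are tied and constrained, it is trained in two stages, and its size is a larger polynomial in $n$. As in \cite{zhang}, the model parameters are known, the backward process runs in continuous time, and we do not study the cost of minimizing the loss.

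\subsection{Related Work}

Statistical rates for diffusion models on cubes and linear subspaces were obtained in \cite{oko,chen}, and on manifolds by Tang and Yang \cite{ty24}. The strongest manifold result we know is that of Azangulov, Rousseau and Deligiannidis \cite{ard}. They obtain $n^{-(\beta+1)/(d+2\beta)}$ up to logarithms when $\log D=\mathcal O(\log n)$, the manifold has at least $d(\beta+1)/(d-2)$ derivatives, and $n$ exceeds a threshold depending on the geometry. Fu, Suzuki, Lee and Nitanda \cite{fu} track the geometry through a multiplicative factor, with an ambient factor $D^{\mathcal O_\beta(d)}$. Bonis, Pham Ngoc and Tran \cite{bonis} reach the same exponent, up to logarithms, using derivative constraints. Chakraborty, Berthet and Bartlett \cite{cbb} give rates in terms of a covering dimension. To our knowledge, none of these bounds has been matched in $\tau$ by a lower bound.

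For fixed reach, minimax rates are due to Divol \cite{divol} and Tang and Yang \cite{ty23}, following Niles-Weed and Berthet \cite{nwb} in the flat case. The powers of $n$ in our density and bending terms appear there. Block et al.\ \cite{block} bound the error of the empirical measure in terms of the reach. What is new here is the sharp joint dependence on $(n,\tau,D,R)$ and its attainment by a diffusion model.

Several ideas in the proofs are borrowed. The link between denoising error and likelihood is found in \cite{verdu,song,chewi}. That geometry dominates density at small noise is shown in \cite{li}, and Shen, Hsieh and He \cite{shen} use it to estimate a manifold by score matching over a geometrically constrained class. Our local polynomial argument is in the spirit of \cite{al19}. Estimating the volume measure before the density, with an error of second order in the tangent angle, follows \cite{divol}. Averaging the local sample spacing to avoid a logarithm follows \cite{ks}. Unions of small spheres and space-filling tubes were used for lower bounds on homology and dimension estimation in \cite{bala,krw}.

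\paragraph{Notation}
We fix $d\ge3$, $\beta>0$, an integer $k\ge2$ with $k>\beta$, and $L\ge1$. Unless stated otherwise, constants $c,C$ and the symbols $\lesssim,\asymp$ depend only on $(d,\beta,k,L)$. The free parameters are $n\ge2$, $D>d$, $R\ge1$ and $\tau\in(0,1]$. For convenience the sample has size $2n$, which affects only constants. We write $\|\cdot\|$ for Euclidean and operator norms, $B(x,r)$ for open Euclidean balls, and $\nu\psi=\int\psi\ud\nu$. The vector $Z$ is standard Gaussian in $\RR^D$.

\section{Preliminary: Reach and Diffusion Model}

\subsection{Manifold with Positive Reach}

Manifolds are $C^\infty$, compact, without boundary, $d$-dimensional and embedded in $\RR^D$. We write $\mu_\cM$ for the volume measure, $d_\cM$ for the geodesic distance (infinite between components), and $B_\cM(x,r)$ for open geodesic balls. The orthogonal projector onto $T_x\cM$ is $\bP_x$, and $\bP_x^\perp=I-\bP_x$. The reach is at least $\tau$ if every point at distance less than $\tau$ from $\cM$ has a unique nearest point $\Pi_\cM(x)$. We use the following standard consequences.

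\begin{itemize}
\item[(F1)] $\|\bP_x^\perp(y-x)\|\le\|y-x\|^2/(2\tau)$ for all $x,y\in\cM$. Conversely, this inequality implies that the reach is at least $\tau$ \cite[Theorem 4.18]{federer}.
\item[(F2)] The second fundamental form has norm at most $1/\tau$, and $d_\cM(x,y)\le2\|x-y\|$ when $\|x-y\|\le\tau/2$ \cite[Propositions 6.1 and 6.3]{nsw}. Hence a geodesic of speed $v$ has normal acceleration of size at most $v^2/\tau$, and $\|\dot\bP\|\le v/\tau$ along it. Also $\|\bP_x-\bP_y\|\le2\|x-y\|/\tau$ for all $x,y\in\cM$.
\item[(F3)] The injectivity radius is at least $\pi\tau$, and sectional curvatures lie in $[-2/\tau^2,1/\tau^2]$ \cite{reach}. By Rauch comparison, $\Exp_x$ maps the ball of radius $\tau$ diffeomorphically onto $B_\cM(x,\tau)$, and its differential has singular values in $[1/2,2]$. Its inverse is $\Log_x$. In particular, $\mu_\cM(B_\cM(x,r))\asymp r^d$ for $r\le\tau$.
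\item[(F4)] The map $y\mapsto\bP_x(y-x)$ is injective on $\cM\cap B(x,\tau/4)$, and its image contains the ball of radius $\tau/8$ in $T_x\cM$ \cite{al18,divol}. On that ball we write its inverse as $\varphi_x(u)=x+u+G_x(u)$, with $G_x(u)\perp T_x\cM$. We have $G_x(0)=0$ and $\nabla G_x(0)=0$, and (F2) gives $\|\nabla G_x\|\le1$ and $\|\nabla^2G_x\|\le4/\tau$.
\item[(F5)] $\Pi_\cM$ is smooth where $\dist(x,\cM)<\tau$. With $x'=\Pi_\cM(x)$, its differential is $(I-S)^{-1}\bP_{x'}$, where $S$ is the shape operator at $x'$ for the normal vector $x-x'$ \cite{ls}. Thus $\|S\|\le\|x-x'\|/\tau$.
\end{itemize}

\begin{assumption}[Data Domain]\label{as:M}
$\cM$ belongs to the class $\MM$ of manifolds in $\{\|x\|\le R\}$ that have reach at least $\tau$, volume at most $L$, and $\|\nabla^jG_x\|\le L\tau^{1-j}$ for all $x\in\cM$ and $3\le j\le k$.
\end{assumption}

The derivative bounds say that $\cM/\tau$ has bounded geometry of order $k$. For $k=2$ they are vacuous. The condition $\|x\|_\infty\le B_\cM$ of \cite{zhang} corresponds to $R=B_\cM\sqrt D$.

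\begin{assumption}[Data Distribution]\label{as:p}
$P$ has a density $p$ with respect to $\mu_\cM$, and $1/L\le p\le L$. For each $x\in\cM$, the function $p\circ\Exp_x$ has $\beta$-H\"older norm at most $L$ on the ball of radius $\tau$.
\end{assumption}

As in \cite{zhang}, smoothness is measured in exponential coordinates. Any positive $\beta$-H\"older density on a fixed manifold satisfies both assumptions, for every $k$, with suitable $L,R,\tau$.

\subsection{Diffusion Model}

Let $\alpha_t=e^{-t/2}$ and $h_t=1-e^{-t}$. The forward process started at $x$ has marginals $X_t=\alpha_tx+\sqrt{h_t}Z$, and its signal-to-noise ratio is $\lambda_t=\alpha_t^2/h_t$. We parameterize a score $s$ by a denoiser $\net:\RR^{D+1}\to\RR^D$:
\begin{equation}\label{eq:score}
s(y,t)=\frac{\alpha_t\,\net(\alpha_ty/h_t,\lambda_t)-y}{h_t}.
\end{equation}
Put $\Lambda=\lambda_{t_0}$. Since $-\dot\lambda_t=\alpha_t^2/h_t^2$, the denoising score matching loss equals
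\begin{equation}\label{eq:loss}
\ell(x;s)=\int_{t_0}^T\EE\Big\|s(X_t,t)+\frac{X_t-\alpha_tx}{h_t}\Big\|^2\ud t
=\int_{\lambda_T}^{\Lambda}\EE\big\|\net(\lambda x+\sqrt\lambda Z,\lambda)-x\big\|^2\ud\lambda .
\end{equation}
The law generated by $s$ is that of $Y_{T-t_0}$, where $B$ is a Brownian motion and
\begin{equation}\label{eq:back}
\mathrm dY_u=\big[\tfrac12Y_u+s(Y_u,T-u)\big]\ud u+\mathrm dB_u,\qquad Y_0\sim\mathsf N(0,I_D).
\end{equation}
We fix a bandwidth $b$, a mesh $\varepsilon$, and the times $t_0,T$ by
\begin{equation}\label{eq:param}
b=\min\{n^{-\frac1{d+2\beta}},\tau/10\},\qquad\varepsilon=n^{-k-1},\qquad\Lambda=\frac{n^2D}{\varepsilon^2},\qquad\lambda_T=\frac1{n(D+R^2)}.
\end{equation}
We call the sample \emph{large} if $n\tau^d\ge C_0\log n$, and \emph{small} otherwise. The constant $C_0$ is chosen sufficiently large in the proofs. For a large sample, $n$ exceeds any prescribed constant and $b\ge n^{-1/d}$.

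\section{Structure in Denoising Loss for Manifold Data}\label{sec:structure}

We first evaluate the loss on exact scores. All proofs for this section are in Appendix~\ref{app:A}.

\subsection{Warmup: Finitely Supported Distribution}

For $Q=\sum_{j=1}^Jw_j\delta_{y_j}$ with positive weights, the exact score has the form \eqref{eq:score} with the denoiser
\begin{equation}\label{eq:mQ}
m_Q(z,\lambda)=\frac{\sum_jy_j\,w_je^{\langle z,y_j\rangle-\lambda\|y_j\|^2/2}}{\sum_jw_je^{\langle z,y_j\rangle-\lambda\|y_j\|^2/2}}.
\end{equation}
Let $\mathsf N_\Lambda=\mathsf N(0,I_D/\Lambda)$ and define
\begin{equation}\label{eq:K}
K(x;Q)=\KL(\delta_x*\mathsf N_\Lambda\,\|\,Q*\mathsf N_\Lambda)
=-\EE\log\sum_jw_j\,e^{\sqrt\Lambda\langle Z,y_j-x\rangle-\Lambda\|y_j-x\|^2/2}.
\end{equation}
The next identity is a case of Verd\'u's formula \cite{verdu}.

\begin{lemma}\label{lem:verdu}
For every $x$, $\ \int_0^\Lambda\EE\|m_Q(\lambda x+\sqrt\lambda Z,\lambda)-x\|^2\ud\lambda=2K(x;Q)$.
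\end{lemma}

\subsection{Distribution on a Candidate Manifold}

Suppose the sample is large. Let $\cM'\in\MM$ be a candidate support, with volume measure $\mu'$. A \emph{partition at scale} $r\le\tau$ is built from a maximal set of centers $z_1,z_2,\dots$ with pairwise geodesic distances at least $r$. Points of $B_{\cM'}(z_a,r/2)$ are assigned to $z_a$. Every other point is assigned to the first center at geodesic distance less than $r$. By (F3), there are $\lesssim r^{-d}$ parts, each of volume $\asymp r^d$.

For each $\cM'$ we fix two such partitions: cells $V_1,\dots,V_N$ with centers $z_a$ at scale $b$, and pieces $U_1,\dots,U_J$ with centers $y_j$ at scale $\varepsilon$. Let $\cQ(\cM')$ be the convex set of functions $q:\cM'\to[1/(4L^2),4L^2]$ that, on each cell $V_a$, have $\mu'$-average one and are polynomials of degree less than $\beta$ in $\Log_{z_a}$. Define
\[
\cG(\cM')=\Big\{g=\sum_{a=1}^N\frac{\pi_a}{\mu'(V_a)}\,q\,\mathbf 1_{V_a}:\ q\in\cQ(\cM'),\ \sum_a\pi_a=1,\ \pi_a\ge\frac1{nN}\Big\}.
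\]
Each $g\in\cG(\cM')$ is a probability density with $1/n\lesssim g\lesssim n$. Its discretization $Q_g=\sum_j(\int_{U_j}g\ud\mu')\,\delta_{y_j}$ satisfies $W_1(Q_g,g\mu')\le\varepsilon$.

\begin{lemma}[Loss decomposition]\label{lem:split}
Let $\cM'\in\MM$ and $g\in\cG(\cM')$.
\begin{enumerate}
\item[(i)] $K(x;Q_g)\ge\Lambda\dist(x,\cM')^2/4-D$ for all $x$, and $K(x;Q_g)\le\Lambda\varepsilon^2/2+C\log n$ for $x\in\cM'$.
\item[(ii)] There are a function $K_0$ and a set $\Sigma\subset\cM'$ with $\mu'(\Sigma)\lesssim n^{-2}$, both independent of $g$, with the following property. If $\dist(x,\cM')\le\tau/2$ and $x'=\Pi_{\cM'}(x)$, then
\[
\big|K(x;Q_g)-K_0(x)+\log g(x')\big|\lesssim\big(n^{-2}+\mathbf 1_\Sigma(x')\big)\log n .
\]
\end{enumerate}
\end{lemma}

By (i), a small loss forces $\cM'$ to pass very close to the data. By (ii), minimizing over $g$ is then nearly maximum likelihood. The next lemma describes any candidate that passes close to the data.

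\begin{lemma}[Interpolating manifolds]\label{lem:rigid}
There are constants $c_1,c_2\in(0,1)$ such that the following holds. Let $\cM,\cM'\in\MM$, $\mathcal X\subset\cM$, and $r:\cM\to[r_0,\bar r]$ with $0<r_0\le\bar r\le c_2\tau$. Suppose that
\begin{enumerate}
\item[(a)] for each $x\in\cM$, every point of $\cM\cap B(x,2r(x))$ is within $c_1r(x)$ of $\mathcal X$;
\item[(b)] every point of $\mathcal X$ is within $\tau(r_0/\tau)^k$ of $\cM'$.
\end{enumerate}
Then $\Phi=\Pi_{\cM'}|_\cM$ is a diffeomorphism onto a union of components of $\cM'$, and
\begin{equation}\label{eq:jac}
\|\Phi(x)-x\|/\tau+|\Jac\Phi(x)-1|\lesssim(r(x)/\tau)^k .
\end{equation}
If also $\bar r\le b\le\tau/10$, then for all $x\in\cM$ and $v\in T_{\Phi(x)}\cM'$ with $\|v\|\le b$,
\begin{equation}\label{eq:exp}
d_\cM\big(\Phi^{-1}(\Exp^{\cM'}_{\Phi(x)}v),\ \Exp^\cM_x(\bP_xv)\big)\lesssim b\,(\bar r/\tau)^{k-1}.
\end{equation}
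\end{lemma}

\paragraph{Separating Curvature from Density}
In a flat chart, the function to be estimated is $p$ times a Jacobian that varies at scale $\tau$. Approximating this product at bandwidth $b$ puts negative powers of $\tau$ in front of the statistical rate. We instead take the Jacobian and the coordinates from $\cM'$. By Lemma~\ref{lem:rigid}, their accuracy is governed by the sample spacing, which is about $n^{-1/d}$ and is finer than $b$.

\section{Approximating and Training the Score Network}\label{sec:net}

The denoiser \eqref{eq:mQ} is a softmax between two affine maps, so only the softmax has to be approximated. The proof of the following theorem is in Appendix~\ref{app:B}.

\begin{theorem}[Score approximation]\label{thm:approx}
For each $J$ there is a ReLU network $\mathfrak S:\RR^J\to\RR^J$ with $\mathcal O(J^3nR^2\Lambda)$ nonzero weights and the following property. Given $Q=\sum_{j\le J}w_j\delta_{y_j}$ with $\|y_j\|\le R$, let
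\[
\net_Q(z,\lambda)=\sum_jy_j\,\mathfrak S_j\Big(\big(\langle z,y_l\rangle-\lambda\|y_l\|^2/2+\log w_l\big)_{l\le J}\Big).
\]
Let $s_Q$ be the score \eqref{eq:score} with this denoiser, and $P_Q$ the law it generates. Then
\[
\sup_{z,\lambda}\|\net_Q-m_Q\|\le\frac1{nR\Lambda},\qquad
\sup_{\|x\|\le R}|\ell(x;s_Q)-2K(x;Q)|\le\frac9n,\qquad
W_1(P_Q,Q)\lesssim\frac R{\sqrt n}.
\]
\end{theorem}

Let $x_1,\dots,x_{2n}$ be independent draws from $P$. We define the estimator $\hat s$ as follows, and let $\hat P$ be the law it generates.

\paragraph{Small Sample}
Minimize $\frac1n\sum_{i\le n}\ell(x_i;s_Q)$ over all $Q=\frac1n\sum_{j\le n}\delta_{y_j}$ with $\|y_j\|\le R$.

\paragraph{Large Sample}
First minimize $\frac1n\sum_{i\le n}\ell(x_i;s_{Q_g})$ over all $\cM'\in\MM$ and $g\in\cG(\cM')$. Let $\hat\cM$ be the selected manifold. Then minimize $\frac1n\sum_{i>n}\ell(x_i;s_{Q_g})$ over $g\in\cG(\hat\cM)$, call the result $\hat g$, and set $\hat s=s_{Q_{\hat g}}$. The second stage retrains only the biases of the first layer.

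\medskip
Each minimization need only be accurate to $1/n$. The loss is continuous in the weights, so restricting to countable dense subfamilies gives measurable choices. Since $J\lesssim n^{d(k+1)}$, the networks have $\lesssim DR^2n^{C}$ nonzero weights, whatever the reach.

\section{Sample Complexity of Distribution Estimation}\label{sec:rates}

All proofs for this section are in Appendix~\ref{app:C}.

\subsection{Distribution Estimation on a Given Manifold}

Let $N_\cM(s)$ be the largest size of a subset of $\cM$ whose pairwise Euclidean distances exceed $s$. We measure folding above scale $u$ by
\[
\cE_\cM(u)=\int_u^\infty\sqrt{N_\cM(s)-1}\ud s .
\]

\begin{theorem}[Distribution recovery]\label{thm:instance}
Suppose Assumptions \ref{as:M} and \ref{as:p} hold. If the sample is large, then
\[
\EE W_1(\hat P,P)\lesssim n^{-\frac{\beta+1}{d+2\beta}}+\tau^{1-k}n^{-k/d}+\frac{R+\tau^{1-d/2}+\cE_\cM(\tau)}{\sqrt n}.
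\]
If the sample is small, then $\EE W_1(\hat P,P)\lesssim u+(R+\cE_\cM(u))/\sqrt n$ for every $u>0$.
\end{theorem}

The ambient dimension does not appear in these bounds. For fixed $\tau,R$ and $k\ge\beta+1$, they give $n^{-(\beta+1)/(d+2\beta)}$ uniformly over all $D$, with no logarithm.

\subsection{Minimax Rate in Reach and Ambient Dimension}

Let $\cP$ be the set of distributions satisfying Assumptions \ref{as:M} and \ref{as:p}, and $\cP_{\rm conn}$ the subset with connected support. Define
\[
\Psi=\begin{cases}
R\,n^{-1/D},&n\le\tau^{-d},\\[2pt]
n^{-\frac{\beta+1}{d+2\beta}}+\tau^{1-k}n^{-k/d}+R\,\tau^{-\frac d2+\frac dD}n^{-1/2},&n>\tau^{-d}.
\end{cases}
\]

\begin{theorem}[Sharp rate]\label{thm:minimax}
For all $n,\tau,D,R$, we have $\sup_{P\in\cP}\EE W_1(\hat P,P)\lesssim\Psi$. There are $L_0$ and $\tau_0>0$, depending only on $(d,\beta,k)$, such that for $L\ge L_0$, $\tau\le\tau_0$ and all $n,D,R$,
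\[
\inf_{\tilde P}\sup_{P\in\cP}\EE W_1(\tilde P,P)\gtrsim\Psi ,
\]
where $\tilde P$ ranges over all estimators.
\end{theorem}

\begin{theorem}[Connected manifolds]\label{thm:conn}
Let $\kappa=\frac{(d-1)(D-2)}{2(D-1)}$. For $n>\tau^{-d}$,
\[
\sup_{P\in\cP_{\rm conn}}\EE W_1(\hat P,P)\lesssim n^{-\frac{\beta+1}{d+2\beta}}+\tau^{1-k}n^{-k/d}+R\,\tau^{-\kappa}n^{-1/2}.
\]
For $n\ge\tau^{-(d+2\beta)}$, $L\ge L_0$ and $\tau\le\tau_0$, the minimax risk over $\cP_{\rm conn}$ is at least a constant times the right side. In this lower bound, the constant, $L_0$ and $\tau_0$ may also depend on $D$ and $R$.
\end{theorem}

\paragraph{Dependence on Ambient Dimension}
The folding term never exceeds $R\tau^{-d/2}n^{-1/2}$. Hence a small reach does not force high powers of $D$. For data in $[-1,1]^D$ we take $R=\sqrt D$, and once $n>\tau^{-d}$ this factor multiplies only the $n^{-1/2}$ term. It cannot be removed, because for this $R$ the examples behind Theorem~\ref{thm:minimax} lie in $[-1,1]^D$.

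\paragraph{Sample Size Depending on Reach}
Each term can dominate. Take $d=8$, $\beta=1$, $k=2$, $R=1$ and $D\ge\log(1/\tau)$. The risk has order one until $n=\tau^{-8}$. Folding dominates until $\tau^{-12}$ and bending until $\tau^{-20}$, after which the classical rate takes over. The threshold in \eqref{eq:old} is $\tau^{-10}$.

That threshold does not secure the classical rate even for connected manifolds. At $n=\tau^{-(1+d^{-2})(d+2\beta)}$ the exponent $\gamma$ is bounded. Yet $\kappa\ge d/2-1+1/(2d)$, so the folding term of Theorem~\ref{thm:conn} exceeds the density term by a factor of at least $\tau^{-1/d^2}$. The constant hidden in \eqref{eq:old} must therefore grow at least polynomially in $1/\tau$.

\paragraph{Assuming Only the Reach}
With $k=2$, the theorems cover all $\beta<2$ with no assumption on higher derivatives. The restriction $\beta<k$ can be dropped when $d>2k^2$. Indeed, the lower bounds do not use it. For the upper bounds with $\beta\ge k$, run the estimator with a smoothness $\beta'<k$ such that $(\beta'+1)/(d+2\beta')\ge k/d$; its density term is then absorbed by the bending term. So for $d\ge9$ we obtain the sharp rate for every $\beta>0$ from the reach alone.

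\section{Conclusion}

We have determined how the reach and the ambient dimension enter the minimax Wasserstein risk, and shown that denoising score matching over a structured network class attains it. Two questions remain open: the sharp rate for connected manifolds when $n<\tau^{-(d+2\beta)}$, and whether unconstrained networks achieve the same dependence on $\tau$.

\begin{thebibliography}{99}\small
\bibitem{reach} E. Aamari, J. Kim, F. Chazal, B. Michel, A. Rinaldo, L. Wasserman. Estimating the reach of a manifold. \emph{Electron. J. Stat.}, 2019.
\bibitem{al18} E. Aamari, C. Levrard. Stability and minimax optimality of tangential Delaunay complexes for manifold reconstruction. \emph{Discrete Comput. Geom.}, 2018.
\bibitem{al19} E. Aamari, C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. \emph{Ann. Statist.}, 2019.
\bibitem{ard} I. Azangulov, J. Rousseau, G. Deligiannidis. Convergence of diffusion models under the manifold hypothesis in high-dimensions. arXiv:2409.18804, revised version.
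\bibitem{bala} S. Balakrishnan, A. Rinaldo, A. Singh, L. Wasserman. Tight lower bounds for homology inference. Preprint, 2013.
\bibitem{block} A. Block, Z. Jia, Y. Polyanskiy, A. Rakhlin. Intrinsic dimension estimation using Wasserstein distances. arXiv:2106.04018.
\bibitem{bonis} T. Bonis, T. M. Pham Ngoc, V. C. Tran. Optimal score function estimation via derivative constraints. arXiv:2606.19084.
\bibitem{cbb} S. Chakraborty, Q. Berthet, P. L. Bartlett. Generalization properties of score-matching diffusion models for intrinsically low-dimensional data. arXiv:2603.03700.
\bibitem{chen} M. Chen, K. Huang, T. Zhao, M. Wang. Score approximation, estimation and distribution recovery of diffusion models on low-dimensional data. \emph{ICML}, 2023.
\bibitem{chewi} S. Chewi, A. Kalavasis, A. Mehrotra, O. Montasser. DDPM score matching and distribution learning. Preprint, 2025.
\bibitem{divol} V. Divol. Measure estimation on manifolds: an optimal transport approach. \emph{Probab. Theory Related Fields}, 2022.
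\bibitem{dudley} R. M. Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.}, 1969.
\bibitem{federer} H. Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.}, 1959.
\bibitem{fu} G. Fu, T. Suzuki, W. S. Lee, A. Nitanda. Intrinsic Wasserstein rates for score-based generative models on smooth manifolds. arXiv:2605.15822.
\bibitem{ho} J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.
\bibitem{krw} J. Kim, A. Rinaldo, L. Wasserman. Minimax rates for estimating the dimension of a manifold. arXiv:1605.01011.
\bibitem{ks} D. Krieg, M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. \emph{IMA J. Numer. Anal.}, 2024.
\bibitem{lt} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{ls} G. Leobacher, A. Steinicke. Existence, uniqueness and regularity of the projection onto differentiable manifolds. \emph{Ann. Global Anal. Geom.}, 2021.
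\bibitem{li} X. Li, Z. Shen, Y.-P. Hsieh, N. He. When scores learn geometry: rate separations under the manifold hypothesis. arXiv:2509.24912.
\bibitem{liptser} R. S. Liptser, A. N. Shiryaev. \emph{Statistics of Random Processes I}. Springer, 2001.
\bibitem{montanari} A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690.
\bibitem{nwb} J. Niles-Weed, Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. \emph{Ann. Statist.}, 2022.
\bibitem{nsw} P. Niyogi, S. Smale, S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. \emph{Discrete Comput. Geom.}, 2008.
\bibitem{oko} K. Oko, S. Akiyama, T. Suzuki. Diffusion models are minimax optimal distribution estimators. \emph{ICML}, 2023.
\bibitem{shen} Z. Shen, Y.-P. Hsieh, N. He. Manifold generalization provably proceeds memorization in diffusion models. arXiv:2603.23792.
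\bibitem{song} Y. Song, C. Durkan, I. Murray, S. Ermon. Maximum likelihood training of score-based diffusion models. \emph{NeurIPS}, 2021.
\bibitem{ty23} R. Tang, Y. Yang. Minimax rate of distribution estimation on unknown submanifolds under adversarial losses. \emph{Ann. Statist.}, 2023.
\bibitem{ty24} R. Tang, Y. Yang. Adaptivity of diffusion models to manifold structures. \emph{AISTATS}, 2024.
\bibitem{verdu} S. Verd\'u. Mismatched estimation and relative entropy. \emph{IEEE Trans. Inform. Theory}, 2010.
\bibitem{wb} J. Weed, F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli}, 2019.
\bibitem{zhang} Z. Zhang, K. Huang, T. Zhao, M. Wang, M. Chen. Diffusion model for manifold data: score decomposition, curvature, and statistical complexity. arXiv:2603.20645.
\end{thebibliography}

\appendix

\section{Proofs in Section~\ref{sec:structure}}\label{app:A}

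\subsection{Proof of Lemma~\ref{lem:verdu}}

Let $A(z,\lambda)$ be the logarithm of the denominator in \eqref{eq:mQ}. Then $A(0,0)=0$, $\nabla A=m_Q$, and $\partial_\lambda A+\frac12\Delta A=-\frac12\|m_Q\|^2$. Apply It\^o's formula along $\lambda x+W_\lambda$, where $W$ is a Brownian motion. Since $m_Q$ is bounded,
\[
\EE A(\Lambda x+W_\Lambda,\Lambda)=\int_0^\Lambda\EE\big[\langle m_Q,x\rangle-\tfrac12\|m_Q\|^2\big]\ud\lambda
=\frac{\Lambda\|x\|^2}2-\frac12\int_0^\Lambda\EE\|m_Q-x\|^2\ud\lambda .
\]
By \eqref{eq:K}, the left side equals $\Lambda\|x\|^2/2-K(x;Q)$. \qed

\subsection{Proof of Lemma~\ref{lem:split}}

Let $a_j=\sqrt\Lambda\langle Z,y_j-x\rangle-\Lambda\|y_j-x\|^2/2$.

(i) We have $a_j\le\|Z\|^2-\Lambda\|y_j-x\|^2/4$, which gives the lower bound. If $x\in U_j$, keep only the $j$th term in \eqref{eq:K}. This gives $K\le\log(1/w_j)+\Lambda\varepsilon^2/2$, and $w_j\gtrsim\varepsilon^d/n$.

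(ii) Put $e_j=\mu'(U_j)e^{a_j}$, $\omega_j=e_j/\sum_le_l$ and $K_0(x)=-\EE\log\sum_je_j$. Let $\bar g_j$ be the average of $g$ on $U_j$. Then
\begin{equation}\label{eq:rem}
K(x;Q_g)-K_0(x)+\log g(x')=-\EE\log\sum_j\omega_j\,\bar g_j/g(x').
\end{equation}
Each ratio $\bar g_j/g(x')$ lies in $[cn^{-2},Cn^2]$. So the logarithm is always $\mathcal O(\log n)$ in absolute value.

Let $\Sigma$ be the set of points whose geodesic distance to some $z_a$ is within $21\varepsilon$ of $b/2$ or of $b$. By (F3), $\mu'(\Sigma)\lesssim Nb^{d-1}\varepsilon\lesssim\varepsilon/b\le n^{-2}$. It remains to treat $x'\notin\Sigma$. In that case $B_{\cM'}(x',21\varepsilon)$ lies in a single cell. The polynomial defining $q$ on that cell is bounded on the ball of radius $b/2$. By equivalence of norms on polynomials, its gradient is $\mathcal O(1/b)$ on the ball of radius $b$. Hence, by (F3),
\begin{equation}\label{eq:flat}
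|g(y)/g(x')-1|\lesssim\varepsilon/b\le n^{-2}\qquad\text{for }y\in B_{\cM'}(x',21\varepsilon).
\end{equation}

The vector $x-x'$ is normal to $\cM'$ and has length at most $\tau/2$. So (F1) gives, for $y\in\cM'$,
\[
\tfrac12\|y-x'\|^2\le\|y-x\|^2-\|x'-x\|^2\le\tfrac32\|y-x'\|^2 .
\]
Let $x'\in U_l$, and work on the event $\|Z\|\le\sqrt\Lambda\,\varepsilon$. By Markov's inequality it has probability at least $1-n^{-2}$. If $u=\|y_j-x'\|\ge10\varepsilon$, then
\[
a_j-a_l\le\Lambda\big[\varepsilon(u+\varepsilon)-u^2/4+3\varepsilon^2/4\big]\le-13\Lambda\varepsilon^2\le-13n^2 .
\]
The pieces have comparable volumes, so these indices have total weight $\sum\omega_j\lesssim Je^{-13n^2}\lesssim n^{-4}$. For all other indices, (F2) gives $U_j\subset B_{\cM'}(x',21\varepsilon)$. By \eqref{eq:flat}, the sum in \eqref{eq:rem} is therefore $1+\mathcal O(n^{-2})$ on this event. The complementary event contributes $\mathcal O(n^{-2}\log n)$. \qed

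\subsection{Proof of Lemma~\ref{lem:rigid}}

\noindent$\bullet$ {\bf Step 1. Position and tangent space.}
Fix $x\in\cM$, and write $r=r(x)$ and $\delta=\tau(r/\tau)^k\le r$. Take $c_2\le1/100$. By (a) and (b), $\dist(x,\cM')\le2r$, so $x'=\Phi(x)$ is defined. Let $\bP'$ and $G'$ be the tangent projector and the graph map of $\cM'$ at $x'$. On $B(x',\tau/8)$ define
\[
H(y)=\bP'^\perp(y-x')-G'(\bP'(y-x')).
\]
This map is $2$-Lipschitz and vanishes on $\cM'\cap B(x',\tau/8)$. Let $F=H\circ\varphi_x$ on $\{\|u\|\le2r\}$; there $\varphi_x(u)$ stays within $6r$ of $x'$. The $j$th derivatives of $H$ and $\varphi_x$ are $\mathcal O(\tau^{1-j})$ for $1\le j\le k$. The chain rule gives $\|\nabla^kF\|\lesssim\tau^{1-k}$. So the Taylor polynomial $F_0$ of $F$ at $0$, of degree $k-1$, satisfies $\|F-F_0\|\lesssim\delta$.

Let $A=\sup_{\|u\|\le r}\|F_0(u)\|$. Apply equivalence of norms to the scalar polynomials $\langle e,F_0\rangle$ with $\|e\|=1$. This gives $\|\nabla F_0\|\le C_{d,k}A/r$ on $\{\|u\|\le2r\}$, with $C_{d,k}\ge1$ independent of $D$.

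Given $\|u\|\le r$, condition (a) provides $y\in\mathcal X$ within $c_1r$ of $\varphi_x(u)$. Then $u'=\bP_x(y-x)$ is within $c_1r$ of $u$, and $\varphi_x(u')=y$. By (b), $\|F(u')\|=\|H(y)\|\le2\delta$. Hence $A\le C\delta+c_1C_{d,k}A$. Choosing $c_1=1/(2C_{d,k})$ gives $A\lesssim\delta$.

Now $F(0)=x-x'$, and $\nabla F(0)$ is the restriction of $\bP'^\perp$ to $T_x\cM$. The two tangent spaces have equal dimension, so $\|\bP'^\perp\bP_x\|=\|\bP_x-\bP'\|$. We obtain
\begin{equation}\label{eq:angle}
\|x-x'\|\lesssim\tau(r/\tau)^k,\qquad\theta(x):=\|\bP_x-\bP'\|\lesssim(r/\tau)^{k-1}.
\end{equation}

\noindent$\bullet$ {\bf Step 2. Volume element.}
By (F5), the differential of $\Phi$ is $(I-S)^{-1}\bP'|_{T_x\cM}$ with $\|S\|\lesssim(r/\tau)^k$. The singular values of $\bP'|_{T_x\cM}$ lie in $[\sqrt{1-\theta(x)^2},1]$. Since $2k-2\ge k$, this proves \eqref{eq:jac}.

For small $c_2$, the map $\Phi$ is thus a local diffeomorphism, and its image is open and closed in $\cM'$. If $\Phi(y)=\Phi(x)$, then $\bP'(y-x)=0$ and $\|y-x\|\le4\bar r$. By (F1), $\|y-x\|\le(\theta(x)+2\bar r/\tau)\|y-x\|$, which forces $y=x$. So $\Phi$ is injective.

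\medskip
\noindent$\bullet$ {\bf Step 3. Geodesics.}
By \eqref{eq:angle}, there is $\bar\theta=C(\bar r/\tau)^{k-1}$ such that $\theta(y)\le\bar\theta$ and $\|\Phi(y)-y\|\le b\bar\theta$ for all $y\in\cM$. For small $c_2$ we have $\bar\theta\le1/2$. For $s\in[0,1]$ let
\[
\gamma(s)=\Exp^\cM_x(s\bP_xv),\qquad\tilde\gamma(s)=\Exp^{\cM'}_{\Phi(x)}(sv),\qquad e=\dot{\tilde\gamma}-\dot\gamma,\qquad\bar e=\max_s\|e(s)\|.
\]
Both curves have speed at most $b$. Let $\bP(s)$ and $\tilde\bP(s)$ be the tangent projectors along them. The point $z(s)=\Phi^{-1}(\tilde\gamma(s))$ satisfies $\|z-\gamma\|\le2b\bar\theta+\bar e$. Comparing both projectors with $\bP_{z(s)}$ and using (F2) gives
\[
\|\tilde\bP-\bP\|\le\omega:=2\bar\theta+2\bar e/\tau .
\]
The normal part of $e$ is $\bP^\perp e=(\tilde\bP-\bP)\dot{\tilde\gamma}$, which has norm at most $b\omega$. The tangential part $\bP e$ vanishes at $s=0$. Since $\bP\ddot\gamma=0$ and $\tilde\bP\ddot{\tilde\gamma}=0$,
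\[
\Big\|\frac{\mathrm d}{\mathrm ds}(\bP e)\Big\|=\big\|\dot\bP e+(\bP-\tilde\bP)\ddot{\tilde\gamma}\big\|\le\frac{b\bar e}\tau+\frac{\omega b^2}\tau .
\]
With $b\le\tau/10$, we get $\bar e\le2b\omega+\bar e/10\le4b\bar\theta+\bar e/2$. Thus $\bar e\le8b\bar\theta$ and $\|z(1)-\gamma(1)\|\le10b\bar\theta\le\tau/2$. Now (F2) gives \eqref{eq:exp}. \qed

\section{Proof of Theorem~\ref{thm:approx}}\label{app:B}

We use one elementary inequality. Let $\mathsf H^2(\nu,\nu')=\int(\sqrt{\mathrm d\nu}-\sqrt{\mathrm d\nu'})^2$. If $\nu$ and $\nu'$ have second moments $\lesssim R^2$, then Cauchy--Schwarz and $\mathsf H^2\le\KL$ give
\begin{equation}\label{eq:WKL}
W_1(\nu,\nu')\le\int\|y\|\ud|\nu-\nu'|\lesssim R\,\mathsf H(\nu,\nu')\le R\sqrt{\KL(\nu\|\nu')}.
\end{equation}

\noindent$\bullet$ {\bf Step 1. The softmax network.}
Put $\eta=1/(nR\Lambda)$ and $\zeta=\eta/(3RJ^2)$. Choose piecewise linear functions $\mathsf e$ and $\mathsf l$ that are uniformly within $\zeta$ of $v\mapsto e^{\min\{v,0\}}$ and $v\mapsto\log\min\{J,\max\{v,1\}\}$, respectively. Interpolation at equally spaced function values needs $\mathcal O(1/\zeta)$ and $\mathcal O(J/\zeta)$ knots. Both functions are ReLU networks with one hidden layer.

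On input $u\in\RR^J$, compute $v_j=u_j-\max_lu_l$ exactly with ReLU units, and output
\[
\mathfrak S_j(u)=\mathsf e\Big(v_j-\mathsf l\big(\textstyle\sum_l\mathsf e(v_l)\big)\Big).
\]
The two target functions are $1$-Lipschitz, and $\sum_le^{v_l}\in[1,J]$. So each coordinate differs from the softmax by at most $(J+2)\zeta$. Hence $\|\net_Q-m_Q\|\le RJ(J+2)\zeta\le\eta$. The number of weights is $\mathcal O(J^2+J/\zeta)=\mathcal O(J^3nR^2\Lambda)$.

\medskip
\noindent$\bullet$ {\bf Step 2. The loss.}
We have $\|m_Q-x\|\le2R$. Comparing \eqref{eq:loss} with Lemma~\ref{lem:verdu} gives
\[
|\ell(x;s_Q)-2K(x;Q)|\le4R^2\lambda_T+\Lambda\eta(4R+\eta)\le9/n .
\]

\noindent$\bullet$ {\bf Step 3. The generated law.}
We use the time change of stochastic localization \cite{montanari}. Set $\Theta_{\lambda_t}=(\alpha_t/h_t)Y_{T-t}$. Since $\frac{\mathrm d}{\mathrm dt}\log(\alpha_t/h_t)=-\frac12-\lambda_t$ and $1/h_t=1+\lambda_t$, the linear terms in \eqref{eq:back} cancel. We obtain
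\[
\mathrm d\Theta_\lambda=\net_Q(\Theta_\lambda,\lambda)\ud\lambda+\mathrm dW_\lambda,\qquad\Theta_{\lambda_T}\sim\mathsf N\big(0,\lambda_T(1+\lambda_T)I_D\big).
\]
The drift is bounded and Lipschitz, and $P_Q$ is the law of $\alpha_{t_0}\Theta_\Lambda/\Lambda$.

Let $X\sim Q$ and $\Theta^*_\lambda=\lambda X+W^*_\lambda$, with an independent Brownian motion $W^*$. The posterior mean of $X$ given the path up to time $\lambda$ is $m_Q(\Theta^*_\lambda,\lambda)$. By the innovation theorem \cite[Chapter 7]{liptser}, $\Theta^*$ solves the same equation with drift $m_Q$. Convexity of $\KL$ and the formula for Gaussians bound the divergence of $\Theta^*_{\lambda_T}$ from $\Theta_{\lambda_T}$ by $\lambda_T(R^2+D)/2$. Girsanov's theorem then gives
\[
\KL\big({\rm Law}(\Theta^*_\Lambda)\,\|\,{\rm Law}(\Theta_\Lambda)\big)\le\lambda_T(R^2+D)/2+\eta^2\Lambda/2\le1/n .
\]
Both $\Theta_\Lambda/\Lambda$ and $\Theta^*_\Lambda/\Lambda$ have second moment $\lesssim R^2$, because the drifts are bounded by $R+1$ and $\Lambda\ge D$. By \eqref{eq:WKL}, $P_Q$ is within $CR/\sqrt n$ of the law of $\alpha_{t_0}\Theta^*_\Lambda/\Lambda$. The latter is within $(1-\alpha_{t_0})R+\sqrt{D/\Lambda}\lesssim R/n$ of $Q$. \qed

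\section{Proofs in Section~\ref{sec:rates}}\label{app:C}

We begin with a standard chaining bound \cite{dudley,wb}.

\begin{lemma}\label{lem:chain}
Let $\nu_n$ be the empirical measure of $n$ draws from a law $\nu$ on $\cM$. For $u>0$,
\[
\EE W_1(\nu_n,\nu)\le2u\,\EE|\nu_n-\nu|(\cM)+4\cE_\cM(u)/\sqrt n .
\]
Here $\EE|\nu_n-\nu|(\cM)\le2$. If $\nu$ is supported on $m$ points, then $\EE|\nu_n-\nu|(\cM)\le\sqrt{(m-1)/n}$.
\end{lemma}

\begin{proof}
The last claim follows from $\sum_a\sqrt{\nu_a(1-\nu_a)}\le\sqrt{m-1}$. Let $s_l=2^lu$, and for $l\ge1$ take an $s_l$-cover of $\cM$ by $N_\cM(s_l)$ of its points. Let $T_0$ be the identity, and let $T_l(x)$ be a point of the $l$th cover nearest to $T_{l-1}(x)$. For large $l$ the map $T_l$ is constant.

For a $1$-Lipschitz $\psi$, the difference $\psi\circ T_l-\psi\circ T_{l+1}$ is a function of $T_l$ bounded by $s_{l+1}$. The level $l=0$ gives the first term. The other levels contribute at most $\sum_{l\ge1}s_{l+1}\sqrt{(N_\cM(s_l)-1)/n}$. Since $s_{l+1}=4(s_l-s_{l-1})$ and $N_\cM$ is nonincreasing, this gives the second term.
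\end{proof}

\subsection{Proof of Theorem~\ref{thm:instance}}

Write $\hat s=s_{\hat Q}$. By Theorem~\ref{thm:approx}, it suffices to bound $\EE W_1(\hat Q,P)$.

Suppose first that the sample is small, and let $P_n$ be the empirical measure of $x_1,\dots,x_n$. Up to a term independent of $Q$, the average $\frac1n\sum_iK(x_i;Q)$ equals $\KL(P_n*\mathsf N_\Lambda\|Q*\mathsf N_\Lambda)$. The choice $Q=P_n$ is admissible. So Theorem~\ref{thm:approx} shows that this divergence is at most $10/n$ at $\hat Q$. By \eqref{eq:WKL}, $W_1(\hat Q,P_n)\lesssim R/\sqrt n+\sqrt{D/\Lambda}\lesssim R/\sqrt n$. Lemma~\ref{lem:chain} finishes this case.

From now on the sample is large.

\medskip
\noindent$\bullet$ {\bf Step 1. Sample spacing.}
Let $\mathcal X=\{x_1,\dots,x_n\}$ and $r_l=2^ln^{-1/d}$ for $l\ge0$. Call $x$ \emph{covered at scale $r$} if every point of $\cM\cap B(x,2r)$ is within $c_1r$ of $\mathcal X$. For $r\le\tau/8$, (F2) and (F3) show that this set has a $(c_1r/2)$-net of bounded size, and that each ball of the net has probability $\gtrsim r^d$. So $x$ fails to be covered with probability at most $Ce^{-cnr^d}$.

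Let $\bar r$ be the least $r_l\ge(C_1\log n/n)^{1/d}$, and let $\cA$ be the event that $\mathcal X$ is $c_1\bar r$-dense in $\cM$. The same argument gives $\PP(\cA^c)\lesssim\bar r^{-d}e^{-cn\bar r^d}\lesssim1/n$ for a suitable $C_1$. Having fixed $C_1$, we take $C_0$ so large that $\bar r\le\min\{b,c_2\tau\}$, and that $\bar r/\tau$ and $b$ are as small as required below. The event $\cA^c$ contributes $\lesssim R/n$ to the risk.

On $\cA$, let $r(x)\le\bar r$ be the least $r_l$ at which $x$ is covered. Then $\PP(\cA,\,r(x)>r_l)\le Ce^{-c2^{ld}}$, so $\EE[\mathbf 1_\cA r(x)^{2k}]\lesssim n^{-2k/d}$. Therefore
\begin{equation}\label{eq:Xi}
\Xi:=\Big(\int(r(x)/\tau)^{2k}\ud\mu_\cM\Big)^{1/2}\quad\text{satisfies}\quad\EE[\mathbf 1_\cA\Xi]\lesssim\tau^{-k}n^{-k/d}.
\end{equation}

\noindent$\bullet$ {\bf Step 2. The first stage interpolates.}
The true manifold is an admissible candidate. Theorem~\ref{thm:approx} and Lemma~\ref{lem:split}(i) give
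\[
\frac\Lambda{4n}\sum_{i\le n}\dist(x_i,\hat\cM)^2\le D+\frac{\Lambda\varepsilon^2}2+C\log n\lesssim\Lambda\varepsilon^2 .
\]
Hence every $x_i$ with $i\le n$ is within $C\sqrt n\,\varepsilon\le n^{-k/d}\le\tau(r_0/\tau)^k$ of $\hat\cM$. On $\cA$, Lemma~\ref{lem:rigid} applies with $\cM'=\hat\cM$.

Until the end of Step 5 we condition on $x_1,\dots,x_n$ and assume that $\cA$ holds. Let $P'=\Phi_\#P$, and let $P'_n$ be the empirical measure of the independent points $\Phi(x_i)$, $i>n$. By \eqref{eq:jac},
\begin{equation}\label{eq:push}
W_1(P,P')\lesssim\tau\Xi .
\end{equation}
On $\Phi(\cM)$, the law $P'$ has the density $p'=(p/\Jac\Phi)\circ\Phi^{-1}\in[1/(2L),2L]$ with respect to $\mu'$. Each cell lies in one component of $\hat\cM$, so it is either contained in $\Phi(\cM)$ or disjoint from it. Call the cells of the first kind \emph{active}. We write $\|\cdot\|_2$ for the norm of $L^2(P')$.

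\medskip
\noindent$\bullet$ {\bf Step 3. Cell masses.}
By Theorem~\ref{thm:approx} and Lemma~\ref{lem:split}(ii),
\[
P'_n\log\hat g\ge\sup_{g\in\cG(\hat\cM)}P'_n\log g-\xi,\qquad\xi=\frac{10}n+C\big(n^{-2}+P'_n(\Sigma)\big)\log n,\qquad\EE\xi\lesssim\frac1n .
\]
Let $(\hat\pi,\hat q)$ be the parameters of $\hat g$, and put $\pi^n_a=P'_n(V_a)$. The log-likelihood is a function of $\pi$ plus a function of $q$, and the constraints on $\pi$ and $q$ are separate. So $\hat\pi$ and $\hat q$ each maximize their own part up to $\xi$.

Comparing $\hat\pi$ with the admissible vector $\pi_a=(1-1/n)\pi^n_a+1/(nN)$ gives $\KL(\pi^n\|\hat\pi)\le\xi+2/n$. By Pinsker's inequality,
\begin{equation}\label{eq:mass}
\EE\|\hat\pi-\pi^n\|_{\ell^1}\lesssim n^{-1/2}.
\end{equation}

\noindent$\bullet$ {\bf Step 4. Shape within cells.}
On each active cell, let $q^*$ be $p'$ divided by its cell average. We first approximate $q^*$ by an element of $\cQ=\cQ(\hat\cM)$.

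For an active $V_a$, let $x=\Phi^{-1}(z_a)$, and let $f_a$ be the Taylor polynomial of $p\circ\Exp_x$ at $0$ of degree $\lceil\beta\rceil-1$. Assumption~\ref{as:p} implies $|p(y)-p(y')|\lesssim d_\cM(y,y')^{\min\{\beta,1\}}$ whenever $d_\cM(y,y')<\tau$. Together with \eqref{eq:exp}, this gives
\[
\big|p(\Phi^{-1}(y))-f_a(\bP_x\Log_{z_a}y)\big|\lesssim b^\beta+b(\bar r/\tau)^{k-1}\qquad\text{for }y\in V_a .
\]
For large $C_0$, the polynomial $f_a(\bP_x\Log_{z_a}\cdot)$ therefore lies in $[1/(2L),2L]$ on $V_a$. Let $q^\circ$ be this polynomial divided by its cell average, and set $q^\circ=1$ on inactive cells. Then $q^\circ\in\cQ$, and by \eqref{eq:jac},
\begin{equation}\label{eq:bias}
\|q^\circ-q^*\|_2\lesssim\mathsf B:=b^\beta+b(\bar r/\tau)^{k-1}+\Xi .
\end{equation}

Any $q\in\cQ$ has the same integral as $q^*$ on each active cell, and both are bounded above and below. Since $q^*\log(q^*/q)-q^*+q\asymp(q-q^*)^2$, we have $P'\log(q^*/q)\asymp\|q-q^*\|_2^2$. Consequently
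\begin{equation}\label{eq:margin}
P'\log(q/q^\circ)\le-cu^2\qquad\text{whenever }q\in\cQ\text{ and }\|q-q^\circ\|_2=u\ge C\mathsf B .
\end{equation}

Let $\mathsf Z(u)=\sup\{|(P'_n-P')\log(q/q^\circ)|:q\in\cQ,\ \|q-q^\circ\|_2\le u\}$. At each point, $\log(q/q^\circ)$ is a $4L^2$-Lipschitz function of $q-q^\circ$ that vanishes at zero. The contraction inequality \cite[Theorem 4.12]{lt} says that composing with such functions multiplies the second moment of a Rademacher supremum by at most $(8L^2)^2$. The differences $q-q^\circ$ lie in a subspace $\mathcal V$ of $L^2(P')$ of dimension $\lesssim N$. Symmetrizing with independent signs $\sigma_i$ and expanding in an orthonormal basis of $\mathcal V$, we get
\[
\EE\mathsf Z(u)^2\lesssim\EE\sup_{f\in\mathcal V,\ \|f\|_2\le u}\Big|\frac1n\sum_{i>n}\sigma_if(\Phi(x_i))\Big|^2=\frac{u^2\dim\mathcal V}n\lesssim\frac{u^2N}n .
\]

Suppose $\|\hat q-q^\circ\|_2>u\ge C\mathsf B$. Take the point $q$ on the segment from $q^\circ$ to $\hat q$ with $\|q-q^\circ\|_2=u$. By concavity, $P'_n\log(q/q^\circ)\ge-\xi$. Then \eqref{eq:margin} gives $\mathsf Z(u)+\xi\ge cu^2$. By Markov's inequality, applied to $\mathsf Z(u)^2$ and to $\xi$, this has probability $\lesssim N/(nu^2)$. Integrating over $u\ge C\mathsf B+\sqrt{N/n}$ and using \eqref{eq:bias} gives
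\begin{equation}\label{eq:shape}
\EE\|\hat q-q^*\|_2\lesssim\mathsf B+\sqrt{N/n}.
\end{equation}

\noindent$\bullet$ {\bf Step 5. Wasserstein distance.}
Let $\psi$ be $1$-Lipschitz with $\psi(0)=0$. Let $\hat\psi_a$ and $\psi^*_a$ be the $\mu'$-averages of $\psi\hat q$ and $\psi q^*$ over $V_a$. Put $\pi^*_a=P'(V_a)$ and $\psi_a=\psi(\Phi^{-1}(z_a))$. With $\sum'$ running over active cells,
\begin{align*}
(\hat g\mu'-P')\psi={}&\sum(\hat\pi_a-\pi^n_a)\hat\psi_a+\sum\nolimits'(\pi^n_a-\pi^*_a)(\hat\psi_a-\psi_a)\\
&+\sum\nolimits'(\pi^n_a-\pi^*_a)\psi_a+\sum\nolimits'\pi^*_a(\hat\psi_a-\psi^*_a).
\end{align*}
We bound the expected supremum over $\psi$ of each sum.
\begin{enumerate}
\item The first is $\lesssim R/\sqrt n$, by \eqref{eq:mass} and $|\hat\psi_a|\le R$.
\item The second is $\lesssim b\sqrt{N/n}$, because $|\hat\psi_a-\psi_a|\lesssim b$.
\item The third is $\lesssim b\sqrt{N/n}+\cE_\cM(b)/\sqrt n$, by Lemma~\ref{lem:chain} for $\nu=\sum'\pi^*_a\delta_{\Phi^{-1}(z_a)}$.
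\item The fourth is $\lesssim b\,\EE\|\hat q-q^*\|_2$. Indeed, $\hat q-q^*$ integrates to zero on $V_a$, where $|\psi-\psi(z_a)|\le b$.
\end{enumerate}
Combining these with \eqref{eq:push}, \eqref{eq:shape}, $N\lesssim b^{-d}$ and $b\le\tau$ gives
\begin{equation}\label{eq:total}
\EE W_1(\hat Q,P)\lesssim\frac{R+b^{1-d/2}+\cE_\cM(b)}{\sqrt n}+b^{\beta+1}+b^2(\bar r/\tau)^{k-1}+\tau\Xi .
\end{equation}

\noindent$\bullet$ {\bf Step 6. Collecting terms.}
Average over $x_1,\dots,x_n$. By \eqref{eq:Xi}, the last term of \eqref{eq:total} contributes $\lesssim\tau^{1-k}n^{-k/d}$. By (F3), $N_\cM(s)\lesssim s^{-d}$ for $s\le\tau$. Since $d\ge3$, it follows that $\cE_\cM(b)\lesssim b^{1-d/2}+\cE_\cM(\tau)$. The choice of $b$ gives
\[
b^{\beta+1}+b^{1-d/2}n^{-1/2}\lesssim n^{-\frac{\beta+1}{d+2\beta}}+\tau^{1-d/2}n^{-1/2}.
\]
Finally, $\bar r\lesssim n^{-1/d}\log n$. Young's inequality and $b\le\tau$ give
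\[
b^2(\bar r/\tau)^{k-1}\lesssim\big(\tau^{1-k}n^{-k/d}\big)^{\frac{k-1}k}\big(b^{2k}\tau^{1-k}(\log n)^{k^2}\big)^{\frac1k}
\le\tau^{1-k}n^{-k/d}+b^{k+1}(\log n)^{k^2}.
\]
Since $k>\beta$, the last term is $\lesssim n^{-(\beta+1)/(d+2\beta)}$. \qed

\subsection{Upper Bounds in Theorems~\ref{thm:minimax} and \ref{thm:conn}}

We have $N_\cM(s)=1$ for $s\ge2R$. For $s\le2R$, comparing volumes in $\RR^D$ gives $N_\cM(s)\le(4R/s)^D$. Since $D\ge4$,
\begin{equation}\label{eq:tail}
\cE_\cM(4Rv)\le4R\,v^{1-D/2}\qquad\text{for all }v>0 .
\end{equation}
For $s\ge\tau$ we also have $N_\cM(s)\lesssim\tau^{-d}$. Use this below $s=4Rv$ and \eqref{eq:tail} above, with $v=\tau^{d/D}$. This gives $\cE_\cM(\tau)\lesssim R\tau^{-d/2+d/D}$.

Now let $\cM$ be connected, $s\ge\tau$ and $N_\cM(s)\ge2$. Let $z$ belong to a set realizing $N_\cM(s)$. By connectedness, $\cM$ contains a point at distance $i\tau/2$ from $z$ for each integer $0\le i\le s/(2\tau)$. The geodesic balls of radius $\tau/4$ around these points are disjoint and lie in $B(z,s/2)$. The balls $B(z,s/2)$ are disjoint too, so the volume bound gives $N_\cM(s)\lesssim\tau^{1-d}/s$. Use this below $4Rv$ and \eqref{eq:tail} above, with $v=\tau^{(d-1)/(D-1)}$. This gives $\cE_\cM(\tau)\lesssim R\tau^{-\kappa}$.

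Since $D\ge d+1$,
\[
\frac d2-1+\frac1{2d}\le\kappa\le\frac d2-\frac dD .
\]
So for a large sample, both upper bounds follow from Theorem~\ref{thm:instance}.

If the sample is small and $n>\tau^{-d}$, take $u=\tau$ in Theorem~\ref{thm:instance}. The extra term satisfies $\tau\lesssim\tau^{-\kappa}n^{-1/2}$, because
\[
\tau^{1+\kappa}\sqrt n\le\tau^{1/(2d)}\sqrt{n\tau^d}\le(C_0\log n/n)^{1/(2d^2)}\sqrt{C_0\log n}\lesssim1 .
\]
If $n\le\tau^{-d}$, take $u=4Rn^{-1/D}$ and apply \eqref{eq:tail}. \qed

\subsection{Lower Bounds in Theorems~\ref{thm:minimax} and \ref{thm:conn}}

We use the following form of Assouad's lemma.

\begin{lemma}\label{lem:assouad}
Let $\psi_1,\dots,\psi_m$ be $C$-Lipschitz functions with disjoint supports. Let $(P_\sigma)_{\sigma\in\{\pm1\}^m}$ satisfy $P_\sigma\psi_i=\sigma_i\Delta$. Suppose $\mathsf H^2(P_\sigma,P_{\sigma'})\le1/(8n)$ whenever $\sigma$ and $\sigma'$ differ in one sign. Then every estimator $\tilde P$ has $\max_\sigma\EE_\sigma W_1(\tilde P,P_\sigma)\ge m\Delta/(4C)$.
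\end{lemma}

\begin{proof}
Every signed sum of the $\psi_i$ is $2C$-Lipschitz, so $2CW_1(\tilde P,P_\sigma)\ge\sum_i|\tilde P\psi_i-\sigma_i\Delta|$. For neighboring $\sigma,\sigma'$, the laws of the $2n$ observations are within $1/2$ in total variation. Hence each term has expectation at least $\Delta/2$ on average over $\sigma$.
\end{proof}

Fix a smooth $\rho:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/8]$ and $0$ on $[1/4,\infty)$. For a width $w$, a point $z$ and a unit vector $e$, let
\[
\chi_{z,e}(y)=w^{-1}\langle y-z,e\rangle\,\rho(\|y-z\|/w).
\]
The Lipschitz constant of $w\chi_{z,e}$ is bounded by an absolute constant. The examples below have volume $\asymp1$, and their constants do not depend on $L$. So they belong to the model once $L\ge L_0$.

For the first two examples, fix a connected hypersurface $\cM_0\subset B(0,1/2)\cap\RR^{d+1}$ that coincides with the hyperplane $\{y_{d+1}=0\}$ inside $B(0,3a)$, for some $a>0$. For $w\le a$, choose $m\asymp w^{-d}$ points $z_i\in\cM_0\cap B(0,a)$ that are at least $w$ apart. For small $\tau_0\le a/2$ we have $\cM_0\in\MM$.

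\medskip
\noindent$\bullet$ {\bf Density.}
Let $w=an^{-1/(d+2\beta)}$ and $\epsilon=cw^\beta$. Give $P_\sigma$ the density $(1+\epsilon\sum_i\sigma_i\chi_{z_i,e_1})/\mu_{\cM_0}(\cM_0)$. The bumps are odd, so this integrates to one. Every geodesic ball of radius $\tau$ that meets a bump is flat, so Assumption~\ref{as:p} holds. Neighbors have $\mathsf H^2\lesssim\epsilon^2w^d$, which is at most $1/(8n)$ for small $c$. With $\psi_i=w\chi_{z_i,e_1}$ we get $\Delta\asymp\epsilon w^{d+1}$. Hence $m\Delta\asymp n^{-(\beta+1)/(d+2\beta)}$.

\medskip
\noindent$\bullet$ {\bf Bending.}
Let $n\ge\tau^{-d}$. For a small constant $c_3$, put $w=c_3n^{-1/d}\le\tau$ and $\delta=c_3\tau(w/\tau)^k$. Obtain $\cM_\sigma$ from $\cM_0$ by replacing its flat part by the graph of
\[
u\mapsto\delta\sum_i\sigma_i\,\rho(\|u-z_i\|/w).
\]
For $1\le j\le k$, the $j$th derivative of this function is $\mathcal O(c_3\tau^{1-j})$. So, within distance $4$ of any of its points, $\cM_\sigma/\tau$ is a graph whose derivatives of orders $1,\dots,k$ are as small as we wish, provided $c_3$ and $\tau_0$ are small.

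The inequality in (F1) with reach $1$ then holds on $\cM_\sigma/\tau$ for pairs at distance at most $2$. It is trivial for other pairs. The inverse function theorem bounds the derivatives of the maps $G_x$. Thus $\cM_\sigma\in\MM$, and $\cM_\sigma$ is connected.

Let $P_\sigma$ be uniform on $\cM_\sigma$. By reflection symmetry, all $\cM_\sigma$ have the same volume. So neighbors agree outside one bump, and $\mathsf H^2\lesssim w^d$, which is at most $1/(8n)$ for small $c_3$. Take $\psi_i=w\chi_{z_i,e_{d+1}}$. On $\cM_\sigma$ we have $\sigma_i\psi_i\ge0$, and $\sigma_i\psi_i=\delta$ on the graph over $\{\|u-z_i\|\le w/16\}$. By symmetry again, $P_\sigma\psi_i=\sigma_i\Delta$ with $\Delta\gtrsim\delta w^d$. Hence $m\Delta\gtrsim\tau^{1-k}n^{-k/d}$.

\medskip
\noindent$\bullet$ {\bf Folding.}
Let $m=\lceil\tau^{-d}\rceil$ and $w=(R/5)(2m)^{-1/D}$. A ball of radius $w$ in $\RR^D$ has volume at most $(5w/\sqrt D)^D$. So the centered cube of side $R/\sqrt D$ contains $2m$ points $z_1^\pm,\dots,z_m^\pm$ that are at least $w$ apart. Moreover,
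\[
w\ge R\tau^{d/D}/8\ge\tau^{d/(d+1)}/8\ge8\tau\qquad\text{for }\tau\le\tau_0 .
\]
Let $\cM$ be a union of $d$-spheres of radius $\tau$, one centered at each of these points. It has reach $\tau$ and volume $\asymp1$, and it belongs to $\MM$.

Let $\epsilon=c\min\{1,\sqrt{m/n}\}$. Let $P_\sigma$ spread mass $(1\pm\sigma_i\epsilon)/(2m)$ uniformly on the sphere around $z_i^\pm$. Its density is locally constant. Neighbors have $\mathsf H^2\lesssim\epsilon^2/m$, which is at most $1/(8n)$ for small $c$. With
\[
\psi_i(y)=w\rho(\|y-z_i^+\|/w)-w\rho(\|y-z_i^-\|/w)
\]
we get $m\Delta=w\epsilon$. For $n>\tau^{-d}$ this is $\gtrsim R\tau^{d/D-d/2}n^{-1/2}$.

For $n\le\tau^{-d}$, run the construction with $\tau'=\min\{\tau_0,n^{-1/d}\}\ge\tau$. The model for $\tau'$ is contained in the model for $\tau$. Now $m\asymp n$, so $w\epsilon\gtrsim Rn^{-1/D}$. Together, the three examples prove Theorem~\ref{thm:minimax}.

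\medskip
\noindent$\bullet$ {\bf Connected folding.}
The first two examples are connected, so only the last term of Theorem~\ref{thm:conn} remains. Constants may now depend on $D$. Let $w=c_4\tau^{(d-1)/(D-1)}$ and $m=\lceil\tau^{1-d}/w\rceil$. Note that $w/\tau\to\infty$ as $\tau\to0$.

The centered cube of side $1/\sqrt D$ contains $\gtrsim w^{-D}=c_4^{1-D}\tau^{1-d}/w$ points of $w\mathbb Z^D$. For small $c_4$ this exceeds $m+1$. Traversing the grid row by row gives a self-avoiding lattice path with $m$ edges.

Let $A$ be a large constant. Fix a smooth planar arc of curvature at most $1/2$ that turns monotonically through a right angle and is straight near its ends. Round each corner of the path with a copy of this arc, dilated by $A\tau$. Choose $d$ coordinate directions normal to the first edge. Carry them along the curve, rotating them in the plane of each corner together with the tangent. At each point of the curve, take the $(d-1)$-sphere of radius $A\tau$ in their span. Close the two ends of the resulting tube with a fixed smooth cap, dilated by $A\tau$. Call this connected manifold $\cM$.

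For small $\tau_0$, the part of $\cM$ within $A\tau$ of any of its points is congruent to a piece of one of finitely many fixed models, dilated by $A\tau$. The models are a cylinder, a capped cylinder and the elbows. Each has positive reach and bounded derivatives. For large $A$, (F1) therefore gives reach at least $\tau$, and the derivative bounds follow by scaling. The volume is $\asymp mw\tau^{d-1}\asymp1$. So $\cM\in\MM$.

Let $z_i$ and $v_i$ be the midpoint and unit direction of the $i$th edge. Inside $B(z_i,w/3)$, the manifold is a round cylinder with axis $v_i$. On it, $\chi_{z_i,v_i}$ is an odd function of the axial coordinate alone, with $j$th derivative $\mathcal O(w^{-j})$. The axial coordinate is affine in exponential coordinates, because the cylinder is a Riemannian product.

Let $\epsilon=c\sqrt{m/n}$, and give $P_\sigma$ the density $(1+\epsilon\sum_i\sigma_i\chi_{z_i,v_i})/\mu_\cM(\cM)$. Since $n\ge\tau^{-(d+2\beta)}$ and $\tau\le w$, we have $m/n\lesssim\tau^{1+2\beta}/w\le w^{2\beta}$. So Assumption~\ref{as:p} holds for small $c$. Neighbors have $\mathsf H^2\lesssim\epsilon^2/m$, which is again at most $1/(8n)$. With $\psi_i=w\chi_{z_i,v_i}$ we get
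\[
m\Delta\asymp w\epsilon\asymp\sqrt{w\tau^{1-d}/n}\asymp\tau^{-\kappa}n^{-1/2}.
\]
This proves Theorem~\ref{thm:conn}. \qed

\end{document}
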